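# Modified Newton methods of doubly logarithmic complexity for variational inequalities with separable or convex polynomial costs

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Near a regular solution, Newton's method reaches accuracy $\varepsilon$ in about $\log\log(1/\varepsilon)$ iterations. We show that a bound of this form can hold globally, with a polynomial factor, and without strong monotonicity, strict complementarity or any condition number. The feasible set is a compact polyhedron, and the cost mapping is a monotone affine mapping plus the gradient of a convex function $f$. Work is counted in affine subproblems.

If $f$ is separable, with $m$ Lipschitz marginal costs that satisfy a scaled bound on the second derivative (as all nondecreasing polynomials do), then $O(m\log\log(1/\varepsilon))$ subproblems suffice for small $\varepsilon$. This order is optimal among deterministic methods that sample each cost a bounded number of times per iteration. If $f$ is a polynomial of fixed degree, convex on $\mathbb R^n$, then $O(n^6+n^4\log\log(L/\varepsilon))$ subproblems suffice, where $L$ bounds the coefficients of $f$ and the feasible set.

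Consequently, polynomially many unit-cost arithmetic operations decide whether a convex polynomial of fixed degree is nonnegative. They also identify exactly the links used at a traffic equilibrium whose link costs are separable, nonconstant polynomials with nonnegative coefficients.

**Keywords:** variational inequalities, Newton's method, traffic equilibrium, arithmetic complexity.

## 0. INTRODUCTION

This paper is concerned with the number of Newton-type iterations needed to solve a monotone variational inequality over a polyhedron.

Newton's method converges quadratically near a regular solution (Josephy [12]). Dussault and Marcotte [6] made it globally convergent by decreasing the gap function. Under strong monotonicity and strict complementarity, their algorithm eventually identifies the active constraints and converges quadratically. Later work replaced these hypotheses by local error bounds (Facchinei, Fischer and Herrich [8], Lee and Wright [14]). Such results give no uniform bound on the wait before fast convergence begins.

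The known global bounds are much slower. The optimal dimension-free rate of second-order methods is $k^{-5/2}$ (Zhang et al. [25]). Interior-point methods [17], scaling methods for separable costs (Hochbaum and Shanthikumar [11]) and the ellipsoid method for convex polynomials (Slot, Steurer and Wiedmer [22]) all pay at least a factor $\log(1/\varepsilon)$. Switching to Newton's method at the end replaces this factor by the logarithm of a condition number, which is already infinite for $F(x)=x^3$.

Doubly logarithmic bounds free of conditioning are known in one variable (Renegar [18], Ye [24]), for probabilistic polynomial fixed point equations [7], and for algebraic problems at a cost exponential in the dimension [19]. Renegar's lower bound shows that $\log\log(1/\varepsilon)$ is unavoidable even for separable convex programs (Hochbaum [10]). We know of no earlier bound, polynomial in both the dimension and $\log\log(1/\varepsilon)$, for nonlinear traffic equilibria or for convex polynomials.

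We obtain such bounds when the cost is a monotone affine mapping plus the gradient of a convex function, separable or polynomial in the sense of Section 1. In the separable case, monotonicity forces at least one of $m$ scalar secant iterations to make progress at every step, although we cannot tell which one. In the polynomial case, the function is nearly weighted homogeneous around the solution, except near $O(n)$ scales. Its centre of homogeneity can be found by linear least squares, and Newton's step is taken from that centre.

Several tools are borrowed. Grid refinement is classical in separable programming [15], and our scalar rule combines geometric bisection [24] with quadratic interval refinement [1]. Our polynomial step is a multivariate analogue of Schröder's iteration for multiple roots. Its analysis uses a quantitative version of Schulz's normal form [20], the log-convexity argument of Kempf and Ness [13], and a count of exceptional scales in the spirit of Vavasis and Ye [23].

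## 1. Problem definition

Let $\Phi\subset\mathbb R^n$ be a nonempty compact polyhedron, and let

$$F(x)=Mx+q+\nabla f(x),\tag{1}$$

where $f$ is convex and $M$ is positive semidefinite, not necessarily symmetric. The variational inequality problem (VIP) asks for $x^*\in\Phi$ such that $(x^*-y)^TF(x^*)\le0$ for all $y\in\Phi$. Equivalently, $0\in F(x^*)+N_\Phi(x^*)$, where $N_\Phi$ is the normal cone. Accuracy is measured by the gap function

$$g(x)=\max_{y\in\Phi}\,(x-y)^TF(x).\tag{2}$$

Throughout, $L\ge2$, $0<\varepsilon\le1/2$, and logarithms are in base 2.

**Definition 1.** A *linear subproblem* is a VIP with a monotone affine mapping over a polyhedron, as in Newton's method. It is solved exactly. An *operation* is one addition, subtraction, multiplication, division or comparison, at unit cost.

**Definition 2.** The problem is *separable* if $f(x)=\sum_{a=1}^m\int_0^{v_a(x)}t_a$, where each $v_a$ is affine and maps $\Phi$ into $[0,1]$, and each $t_a$ is nondecreasing and $L$-Lipschitz on $[0,1]$. We also require a known $\beta\ge2$ and known finite sets $Z_a$, with $\{0,1\}\subseteq Z_a\subset[0,1]$, such that $t_a$ is $C^2$ off $Z_a$ and

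$$\operatorname{dist}(v,Z_a)\,|t_a''(v)|\le\beta\,t_a'(v)\qquad(v\notin Z_a).\tag{3}$$

Condition (3) is a form of the usual interior-point hypothesis [16]. Every nondecreasing polynomial of degree at most $p$ satisfies it with $\beta=\max(2,p)$. Indeed, $t_a''/t_a'=\sum_r1/(v-r)$ over the complex roots of $t_a'$, so it suffices to put into $Z_a$ those of their real parts that lie in $[0,1]$. If the coefficients are nonnegative, $Z_a=\{0,1\}$ is enough.

**Definition 3.** The problem is *polynomial of degree $d$* if $f$ is an explicitly given polynomial of degree at most $d\ge2$, convex on $\mathbb R^n$, with coefficients bounded by $L$, and $\|x\|\le L$ on $\Phi$.

No bound on $M$ or $q$ is assumed in either case.

## 2. A secant algorithm for separable costs

Set

$$\sigma=\frac{\varepsilon}{2m},\qquad\tau=\frac{\sigma}{4L},\qquad\rho=\frac{\tau^2}{m},\qquad\bar t_a(v)=t_a(v)+\sigma v.$$

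The functions $\bar t_a$ satisfy (3), and their slopes lie in $[\sigma,2L]$.

For each $a$ we keep a grid that divides $[0,1]$ into cells. Initially it consists of $Z_a$, the midpoints of consecutive points of $Z_a$, and the points at distance exactly $\rho$ from $Z_a$. On any cell $I$ longer than $\rho$, the distance to $Z_a$ is therefore affine, and ranges over some interval $[\delta_1,\delta_2]\subseteq[\rho,1]$. We write

$$\kappa=\delta_2/\delta_1,\qquad\omega=\kappa-1=|I|/\delta_1.$$

**Algorithm S**

REPEAT

1. SOLVE. Let $\hat t_a$ be the piecewise linear interpolant of $\bar t_a$ on grid $a$. Let $\hat x$ solve VIP with each $t_a$ replaced by $\hat t_a$, and put $\hat v_a=v_a(\hat x)$.
2. TEST. IF $g(\hat x)\le\varepsilon$ THEN stop.
3. REFINE. For each $a$ such that $\hat v_a$ is interior to a cell $I$ longer than $\rho$, add to the grid:
   - a point that splits $I$ into two cells with ratios at most $\kappa^{3/4}$;
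   - those of the points $\hat v_a$ and $\hat v_a\pm\beta\omega|I|$ that lie in $I$.

Two points need comment.

1. Step 1 is one linear subproblem. Give each cell $[u,u']$ of grid $a$ a variable $y\in[0,u'-u]$ with affine cost $\hat t_a(u+y)$. Require these variables to sum to $v_a(x)$, and give $x$ the cost $Mx+q$. A solution minimizes $(M\hat x+q)^Tx$ plus the integrals of the cell costs. The cells fill from left to right, so $\hat x$ minimizes $(M\hat x+q)^Tx+\sum_a\int_0^{v_a(x)}\hat t_a$ over $\Phi$. This is the condition of step 1.

2. If $\kappa\le4$, the midpoint is a valid splitting point. Otherwise take the point at distance $2^j\delta_1$ from $Z_a$, with $2^j$ within a factor $\sqrt2$ of $\sqrt\kappa$. Repeated squaring and bisection find it in $O(\log\log(1/\rho))$ operations.

For the analysis, define $w_a$ by $\bar t_a(w_a)=\hat t_a(\hat v_a)$, and let $J_a$ be the closed segment joining $\hat v_a$ and $w_a$. An iteration *hits* the pair $(a,u)$ if $u\in J_a$ and $|J_a|>\rho$.

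**Proposition 1.** *Any fixed pair $(a,u)$ is hit $O(\log\beta+\log\log(1/\rho))$ times.*

*Proof.* The functions $\bar t_a$ and $\hat t_a$ are strictly increasing and agree on the grid. At a hit, $J_a$ therefore lies in the interior of one cell $I$, which is refined. The cell of the next hit lies in one of the resulting pieces.

Each hit multiplies $\log\kappa$ by at most $3/4$, and initially $\kappa\le1/\rho$. Hence $\beta\omega\le1/2$ after $O(\log\beta+\log\log(1/\rho))$ hits.

From then on, (3) shows that $\bar t_a'$ varies on $I$ by a factor at most $e^{\beta\omega}<2$. The error formula for linear interpolation gives

$$|u-\hat v_a|\le|J_a|\le\frac{|I|^2\max_I|\bar t_a''|}{8\min_I\bar t_a'}\le\frac{\beta\omega|I|}{4}.$$

The cell of the next hit thus has length at most $\beta\omega|I|$, and its relative width $\omega'$ satisfies $\beta\omega'\le(\beta\omega)^2$. Since $\omega\ge|I|>\rho$ at every hit, only $O(\log\log(1/\rho))$ further hits can occur. ∎

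Let $x^*$ solve VIP with the costs $\bar t_a$, and put $v_a^*=v_a(x^*)$.

**Proposition 2.** *Every iteration that does not stop hits one of the $3m$ pairs $(a,v_a^*)$, $(a,v_a^*\pm\tau)$.*

*Proof.* Add the variational inequalities for $\hat x$ and $x^*$, and discard the nonnegative term in $M$:

$$\sum_a(\hat v_a-v_a^*)\big(\bar t_a(w_a)-\bar t_a(v_a^*)\big)\le0.\tag{4}$$

Term $a$ equals $s_a\pi_a$, with $s_a\in[\sigma,2L]$ and $\pi_a=(\hat v_a-v_a^*)(w_a-v_a^*)$.

Suppose that none of the pairs is hit. If $\pi_a<0$, then $v_a^*\in J_a$, so $|J_a|\le\rho$ and $\pi_a\ge-\rho^2/4$. By (4), every index then satisfies

$$\pi_a\le\frac{mL\rho^2}{2\sigma}\le\tau^2.$$

Hence $J_a$ meets $[v_a^*-\tau,v_a^*+\tau]$. If $|J_a|>2\tau$, it would contain an endpoint of this interval, which would be a hit. So $|J_a|\le2\tau$ for all $a$. Since $\hat x$ solves the interpolated problem,

$$g(\hat x)\le\sum_a|t_a(\hat v_a)-\hat t_a(\hat v_a)|\le m(\sigma+4L\tau)=\varepsilon.\qquad∎$$

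The two propositions together prove the following.

**Theorem 1.** *On a separable problem, Algorithm S finds $x\in\Phi$ with $g(x)\le\varepsilon$ after*

$$O\big(m\,[\log\beta+\log\log(mL/\varepsilon)]\big)$$

*iterations, with an absolute constant. Each iteration solves one linear subproblem and adds at most four points to each grid.*

**Remark.** Condition (3) was used only at distance at least $\rho$ from $Z_a$. For polynomial costs it is therefore enough to know the roots of $t_a'$ within $\rho/2$, and to double $\beta$.

## 3. A lower bound

Consider a deterministic method that knows $M$, $q$, $\Phi$ and the $v_a$, and has unlimited computing power. In each *round* it obtains the value and all derivatives of each $t_a$ at $k$ points of its choice. When $Z_a=\{0,1\}$, Algorithm S is such a method with $k=5$.

**Theorem 2.** *Let $m\ge2$, and let $\varepsilon$ be small enough in terms of $m$ and $k$. Any such method that guarantees $g\le\varepsilon$ on all separable problems with $\beta=L=2$ and $Z_a=\{0,1\}$ needs more than $\frac m4\log\log(1/\varepsilon)$ rounds.*

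*Proof.* Put $p=\lfloor m/2\rfloor\ge m/3$ and $T=\lceil\frac34\log\log(1/\varepsilon)\rceil$. If $m$ is odd, the spare cost is zero. Fix a smooth function $\chi$, supported in $[-1,1]$ and equal to 1 on $[-\frac12,\frac12]$. Choose $c\in(0,\frac14]$ with $c|\chi'|\le\frac14$ and $c|\chi''|\le1$. Define

$$h_0=\frac1{4(2kpT+1)},\qquad h_{i+1}=\frac{ch_i^2}{2k+1},\qquad K=\frac1{4ch_T^2},\qquad\gamma_j=(4K)^{-2j}.$$

*The problems.* The variables are $u_j,\tilde u_j\in[0,1]$ for $1\le j\le p$. Their costs are $\gamma_j(\varphi_j(u_j)-r_j)$ and $\gamma_j(\tilde\varphi_j(\tilde u_j)-r_j)$, where

$$r_1=\tfrac12,\qquad r_{j+1}=\tfrac12+K(\tilde u_j-u_j).$$

Each function $\varphi$ will have slope in $[\frac34,\frac54]$ and $|\varphi''|\le1$. We take $\gamma_j(\varphi(v)-v/2)$ as the separable cost; it satisfies (3) with $\beta=2$.

The remaining affine part is monotone. Indeed, with $H_j=\sqrt{\gamma_j}\,\|(u_j,\tilde u_j)\|$, its quadratic form is at least $\frac12\sum H_j^2-\frac12\sum H_jH_{j+1}\ge0$.

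*The adversary.* Initially every $\varphi$ is the identity. There are $p$ stages of $T$ rounds each. After $i$ rounds of stage $j$, the following will hold:

- The functions of earlier stages are final, which fixes the value of $r_j$ at the solution.
- The functions $\varphi_j$ and $\tilde\varphi_j$ coincide, and take that value at a point $u$.
- On $(u-h_i,u+h_i)$ they have slope 1 and have never been queried.

Adding $\eta\,\chi((v-u)/h_i)$ with $|\eta|\le ch_i^2$ preserves all earlier answers and the derivative bounds. It moves the root to $u-\eta$, and keeps slope 1 within distance $h_i/2$ of $u$.

The next round makes $2k$ queries to this pair. They leave a free open subinterval of length $2h_{i+1}$ in $[u-ch_i^2,u+ch_i^2]$. Move both roots to its centre, and then answer. This maintains the three properties.

After $T$ rounds, perturb $\tilde\varphi_j$ alone. This can give $r_{j+1}$ any value in $[\frac14,\frac34]$. Choose a value at distance at least $h_0$ from the at most $2kpT$ queries made so far to pair $j+1$. The next stage can then begin.

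At the end of stage $p$, the choices $\eta=\pm1/(4K)$ give two problems consistent with every answer. Both have $F(x^*)=0$. For one of them, the output $x$ is wrong by at least $1/(4K)$ in the coordinate $\tilde u_p$. For that problem,

$$g(x)\ge(x-x^*)^T(F(x)-F(x^*))\ge\tfrac14(4K)^{-2p-2}.$$

Since $\log K=O(2^T\log(2kpT))$ and $2^T\le2(\log(1/\varepsilon))^{3/4}$, this exceeds $\varepsilon$ for small $\varepsilon$. So $pT$ rounds do not suffice. ∎

## 4. A Newton algorithm for convex polynomials

In Sections 4 and 5, the letter $C$ and the notation $O(\cdot)$ stand for constants depending only on $d$. Until Theorem 3, $\Phi$ may be any nonempty polyhedron, including $\mathbb R^n$. We assume that an integer $N\ge2n^2$ is given such that

$$\nabla^2f\succeq2^{-N}I,\qquad\|x^*\|\le2^N,\qquad\text{the coefficients of }f\text{ are bounded by }2^N.\tag{5}$$

A small regularization will later provide (5). We aim at a cost polynomial in $n$ and $\log N$.

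Define

$$f_x(h)=f(x+h)-f(x)-\nabla f(x)^Th,$$

$$D(x)=(\nabla f(x)-\nabla f(x^*))^T(x-x^*)=f_x(x^*-x)+f_{x^*}(x-x^*).$$

The polynomial $t\mapsto f_x(th)$ has no affine part, and lies between 0 and $f_x(h)$ on $[0,1]$. Its coefficients are therefore bounded by $Cf_x(h)$. This gives the upper bound below, and replacing $(h,t)$ by $(th,1/t)$ gives the lower one:

$$C^{-1}\min(t^2,|t|^d)\,f_x(h)\le f_x(th)\le C\max(t^2,|t|^d)\,f_x(h)\qquad(t\in\mathbb R).\tag{6}$$

A polynomial of degree at most $d$ that is bounded by 1 on the convex hull of the vectors $\pm e_i$ has coefficients bounded by $C$. To see this, restrict it to the variables of one monomial. With (6) and convexity, we obtain for any matrix $U$:

$$f_x(Ue_i)\le C\mu\ \text{ for all }i\quad\Longrightarrow\quad f_x(Uz)/\mu\ \text{ has coefficients bounded by }C.\tag{7}$$

**Definition 4.** An invertible matrix $U$ is a *$\lambda$-frame at $(x,\mu)$* if the polynomial $\psi(z)=f_x(Uz)/\mu$ has coefficients bounded by $\lambda$, and $\psi(z)\le1$ implies $\|z\|\le\lambda$.

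By (6), such a frame satisfies

$$\psi(z)\ge C^{-1}\min\{(\|z\|/\lambda)^2,\ (\|z\|/\lambda)^d\}.\tag{8}$$

In the coordinates $z$, VIP reads $0\in A(z)+\nabla\psi(z)$, with the monotone operator

$$A(z)=\mu^{-1}U^T\big[M(x+Uz)+q+\nabla f(x)+N_\Phi(x+Uz)\big].$$

We write $x^*=x+Uz^*$. If $D(x)\le\mu$, then $\|z^*\|\le\lambda$.

Below, $\|x\|$, $\mu$ and $1/\mu$ are always at most $2^{CN}$. The next construction follows the greedy idea of Betke and Henk [4].

**Proposition 3.** *There are numbers $\lambda,\lambda'$ of the form $2^{Cn}$ with the following properties. A $\lambda$-frame $U$ at $(x,\mu)$ can be computed in $O(n^C\log N)$ operations. It is a $\lambda'$-frame at $(x+Uz_0,\mu)$ whenever $\|z_0\|\le3\lambda$.*

*Proof.* Choose the columns $h_1,\dots,h_n$ in turn. Take a vector of sup-norm 1 orthogonal to $\nabla f_x(h_j)$ for all $j<i$, and multiply it by the least power of two for which $f_x(h_i)\ge\mu$. By (5) the exponent is $O(N)$, so bisection finds it in $O(\log N)$ evaluations. By (6) and (7), the coefficients of $\psi$ are bounded by $C$.

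The matrix $G_{ij}=\partial_j\psi(e_i)$ is triangular. Its entries are bounded by $C$, and $G_{ii}\ge\psi(e_i)\ge1$. In particular $U$ is invertible. If $\psi(z)\le1$, then convexity and (6) give

$$\pm(Gz)_i\le\psi(\pm z)+G_{ii}\le C.$$

Triangular substitution yields $\|z\|\le2^{Cn}$.

At $x+Uz_0$, the polynomial of the frame is $\psi(z_0+z)-\psi(z_0)-\nabla\psi(z_0)^Tz$. Its coefficients are bounded by $2^{Cn}$. By the quadratic growth in (8), it exceeds 1 once $\|z\|>2^{Cn}$. ∎

The next procedure uses the ellipsoid method for fixed points, as in [21].

**Proposition 4.** *There is a procedure $\mathrm{CORRECT}(x,\mu)$ that either fails or returns a point $y\in\Phi$ with $D(y)\le\mu/2$. It does not fail if $D(x)\le\mu$. It uses $O(n^3)$ linear subproblems over $\Phi$ and $O(n^C\log N)$ operations.*

*Proof.* Compute a $\lambda$-frame at $(x,\mu)$. Let $H=2^{Cn}$ bound $\|\nabla^2\psi\|$ on the ball of radius $3\lambda$, and put $\eta=1/(4H\lambda')$. For $\|z\|\le2\lambda$, let $z^+$ solve the linear subproblem

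$$0\in A(z^+)+\nabla\psi(z)+H(z^+-z).$$

The procedure seeks such a $z$ with $\|z-z^+\|\le\eta$, and returns $y=x+Uz^+$.

*Any output is correct.* The vector $H(z-z^+)+\nabla\psi(z^+)-\nabla\psi(z)$ belongs to $A(z^+)+\nabla\psi(z^+)$, and has norm at most $1/(2\lambda')$. Monotonicity of $A$ gives

$$D(y)/\mu\le\|z^+-z^*\|/(2\lambda').$$

Now $U$ is a $\lambda'$-frame at $(y,\mu)$. If $\|z^+-z^*\|>\lambda'$, convexity would give $D(y)/\mu\ge\|z^+-z^*\|/\lambda'$, a contradiction. Hence $D(y)\le\mu/2$.

*The search succeeds if $D(x)\le\mu$.* In this case $\|z^*\|\le\lambda$. The resolvent of $A$ is nonexpansive, and so is the gradient step on the ball. Thus $\|z^+-z^*\|\le\|z-z^*\|$, that is,

$$(z-z^+)^T(z-z^*)\ge\tfrac12\|z-z^+\|^2.$$

If $\|z-z^+\|>\eta$, the vector $z-z^+$ therefore separates $z$ from the ball of radius $\eta/2$ about $z^*$. If $\|z\|>2\lambda$, the vector $z$ does so. Started from the ball of radius $2\lambda$, the ellipsoid method [9] can make only $O(n^2\log(\lambda/\eta))=O(n^3)$ such cuts. The procedure declares failure if this number is exceeded. ∎

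For a polynomial $P$, let $[P]$ be the Euclidean norm of its coefficients of degree at least three. For an affine vector field $X$, let $\|X\|$ be the Euclidean norm of its coefficients, and put $X\psi=\nabla\psi^TX$. Define the seminorm $\nu(h)=[\nabla\psi^Th]$, and let $E$ be the symmetric matrix with $h^TEh=\nu(h)^2$.

The algorithm uses an integer $\gamma$ depending only on $d$. It also uses an integer $s_0\ge-CN$, $s_0\le0$, with $D(0)\le2^{-s_0}$, which (5) provides.

**Algorithm P**

Let $x\leftarrow0$, $s\leftarrow s_0$, $k\leftarrow n^2$.

WHILE $s<3N$ DO

1. SCALE. Put $\mu=2^{-s}$, $\Lambda=2^k$, $\theta=\Lambda^{-\gamma}$ and $\delta=\theta^{d^2}$. Compute a $\lambda$-frame $U$ at $(x,\mu)$.
2. FIT A DILATION. Let the affine field $X$ minimize $[X\psi-\psi]^2+\delta^2\|X\|^2$.
3. FIND ITS CENTRE. Let $c$ minimize $\nu(X(c))^2+\theta^{2d}\|c\|^2$.
4. NEWTON STEP. Solve $0\in A(y)+\nabla\psi(c)+(\nabla^2\psi(c)+E)(y-c)$.
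5. UPDATE.
   - IF $\|y\|\le2\lambda$ and $\mathrm{CORRECT}(x+Uy,\mu/\Lambda)$ succeeds, THEN let $x$ be its output, $s\leftarrow s+k$, $k\leftarrow2k$.
   - ELSE $x\leftarrow\mathrm{CORRECT}(x,\mu)$, $s\leftarrow s+1$, $k\leftarrow\max(k/2,n^2)$.

END WHILE

Steps 2 and 3 are linear least squares problems. Step 4 is a strongly monotone linear subproblem. By Proposition 4, $D(x)\le2^{-s}$ holds throughout, and $k=O(N)$.

As an illustration, suppose that $\psi$ equals $(z-a)^4$ up to a quadratic. Step 2 then recovers approximately Euler's field $(z-a)/4$, and step 3 recovers $a$.

## 5. Convergence analysis

We first locate the scales at which the shape of $f$ around $x^*$ changes. For $P=\sum c_\alpha z^\alpha$, let $\|P\|^2=\sum\alpha!\,c_\alpha^2$. This is the Fischer norm, which is invariant under orthogonal changes of variables. Define

$$W(s)=\max\{\log|\det V|:\ \|f_{x^*}\circ V\|\le2^{-s}\}.$$

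The maximum exists because $f$ is strongly convex.

**Proposition 5.** *The function $W$ is concave, with slopes in $[-n/2,0]$.*

*Proof.* Clearly $W$ is nonincreasing. Multiplying $V$ by $t\in(0,1]$ multiplies the norm by at most $t^2$. Hence $W(s+r)\ge W(s)-nr/2$ for $r\ge0$.

Take maximizers at $s-r$ and $s+r$. By the singular value decomposition, after multiplication on the right by orthogonal matrices they take the form $VS$ and $VS^{-1}$, with $S$ positive and diagonal. The Cauchy–Schwarz inequality gives

$$\|f_{x^*}\circ V\|^2\le\|f_{x^*}\circ VS\|\,\|f_{x^*}\circ VS^{-1}\|\le2^{-2s}.$$

Therefore $2W(s)\ge2\log|\det V|=W(s-r)+W(s+r)$. Since $W$ is continuous, it is concave. ∎

Put $\Gamma=d^3d!\,\gamma$. Choose $O(n\Gamma)$ *breakpoints*, including $s_0$, so that the slope of $W$ varies by at most $1/\Gamma$ on each complementary interval. Let $\Delta(s)$ be the distance from $s$ to the nearest breakpoint. These objects occur only in the analysis.

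In the next two propositions, $a\lesssim b$ means $a\le\Lambda^Cb$, **with $C$ independent of $\gamma$**. The symbol $\mathcal O(b)$ denotes a polynomial, vector or matrix whose coefficients are $\lesssim b$ in absolute value. Since $\Lambda\ge2^{n^2}$, factors $2^{Cn}$ and $n^{Cn}$ are absorbed. We choose $\gamma$ large compared with the finitely many constants that occur.

**Proposition 6.** *Suppose that $\Delta(s)\ge\Gamma k$. Then there is a $\Lambda^C$-frame $V$ at $(x^*,\mu)$, and a partition $w=(w_I,w_J)$ of the variables, such that*

$$\psi^*(w):=f_{x^*}(Vw)/\mu=Q(w_I)+R(w_J)+\mathcal O(\delta).\tag{9}$$

*Here $Q$ is a quadratic form, every monomial of $R$ has degree at least four, and*

$$\sum_{j\in J}\frac{w_j}{d_j}\,\partial_jR=R\tag{10}$$

*for some integers $d_j\in[3,d]$.*

*Proof.* Take $V$ and $S$ as in Proposition 5, with $r=\Gamma k$. Then $\|\psi^*\|\le1$. The slope of $W$ varies by at most $1/\Gamma$ on $(s-r,s+r)$, so

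$$|\det V|\ge2^{W(s)}/\Lambda.$$

*The matrix $V$ is a frame.* Suppose that $\psi^*(w)\le1$ and $\|w\|=t>0$. Complete $w/t$ to an orthogonal matrix $O$, and put $V'=VO\operatorname{diag}(t,1,\dots,1)$. Each column of $V'$ has $f_{x^*}$-value at most $C\mu$. By (7), $V'/(Cn^d)$ is admissible in the definition of $W(s)$. Comparing determinants gives $t\le\Lambda(Cn^d)^n\lesssim1$.

*Weights.* Put $K=2^r$ and $S=\operatorname{diag}(K^{b_i})$. The bounds at $s-r$ and $s+r$ show that the coefficients of $\psi^*$ satisfy

$$|c_\alpha|\le K^{-|b^T\alpha-1|}.\tag{11}$$

By (8), $\psi^*(e_i)\gtrsim1$. So for each $i$, some pure power $w_i^{d_i}$ with $2\le d_i\le d$ has a coefficient $\gtrsim1$. By (11), $K^{|d_ib_i-1|}\lesssim1$.

Call $\sum_i\alpha_i/d_i$ the weight of the monomial $w^\alpha$. It is a multiple of $1/d!$. If it differs from 1, then (11) gives

$$|c_\alpha|\lesssim K^{-1/d!}=\delta^d.$$

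Let $I=\{i:d_i=2\}$, and let $J$ be its complement. Listing the monomials of weight 1, we get

$$\psi^*=Q(w_I)+\sum_{i\in I}w_iR_i(w_J)+B(w_J)+R(w_J)+\mathcal O(\delta^d).$$

Here each $R_i$ has no affine part, $B$ is a cubic form, and $R$ collects the terms in $w_J$ of degree at least four. Identity (10) expresses that the terms of $R$ have weight 1.

*Use of convexity.* Let $\|u\|\le1$. At the points $(\pm e_i/\delta,u)$, the $JJ$ block of $\nabla^2\psi^*$ is $\pm\nabla^2R_i(u)/\delta+\mathcal O(1)$. At the points $(0,\pm\delta u)$, it is $\pm\delta\nabla^2B(u)+\mathcal O(\delta^2)$. All these matrices are positive semidefinite. Hence $\nabla^2R_i$ and $\nabla^2B$ are $\mathcal O(\delta)$ on the unit ball, and so $R_i$ and $B$ are $\mathcal O(\delta)$. ∎

**Proposition 7.** *If $\Delta(s)\ge\Gamma k$, then the test in step 5 succeeds.*

*Proof.* By Propositions 3 and 6, both $U$ and $V$ are $\Lambda^C$-frames at $(x^*,\mu)$. In either frame, the set $\{f_{x^*}\le\mu\}$ lies between two balls of radii $\Lambda^{-C}$ and $\Lambda^C$. The affine change of variables $x+Uz=x^*+Vw$ and its inverse thus have coefficients $\lesssim1$.

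This change preserves quadratic polynomials, so it alters the seminorm $[\cdot]$ by a factor $\lesssim1$. It turns $\psi$ into $\psi^*$ plus an affine function. We may therefore make all estimates in the coordinates $w$, where the solution is the origin. Subscripts $I$ and $J$ refer to these coordinates.

*Preliminary estimates.* From (8) and (9),

$$\|u\|^d\lesssim|R(u)|+\delta\qquad\text{whenever }\|u\|\lesssim1.\tag{12}$$

For unit vectors $u$ of the appropriate block, the same relations give $Q(u)\gtrsim1$ and, by convexity,

$$\nabla R(u)^Tu\ge\psi^*(0,u)-\mathcal O(\delta)\gtrsim1.$$

The polynomial $\nabla R^Th_J$ has no terms of degree below three. Evaluating it at $h_J/\|h_J\|$ gives the second of the following inequalities, and the first is immediate from (9):

$$\nu(h)\lesssim\|h_J\|+\delta\|h\|,\qquad\|h_J\|\lesssim\nu(h)+\delta\|h\|.\tag{13}$$

*Step 2.* By (9), the field in (10) gives an objective value $\lesssim\delta^2$. The minimizer therefore has $\|X\|\lesssim1$ and $[X\psi-\psi]\lesssim\delta$. The left side below has no terms of degree below three, so

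$$\nabla R(w_J)^TX_J(w)-R(w_J)=\mathcal O(\delta).\tag{14}$$

Consider the affine differential equation $\dot u=-X_J(0,u)$, with $u(0)=0$. Since $\|X\|\lesssim1$, there is a time $t_0\in(0,1]$, $t_0\gtrsim1$, such that $\|u(t)\|\le1$ on $[0,t_0]$ and $\|u(t_0)\|\ge t_0\|X_J(0)\|/2$. By (14),

$$\frac d{dt}R(u)=-R(u)+\mathcal O(\delta),$$

so $|R(u(t_0))|\lesssim\delta$. Now (12) gives

$$\|X_J(0)\|\lesssim\delta^{1/d}=\theta^d.$$

*Step 3.* By (13), the solution point gives an objective value $\lesssim\theta^{2d}$. Hence $\|c\|\lesssim1$ and, again by (13), $\|X_J(c)\|\lesssim\theta^d$. Evaluating (14) at $c$ gives $|R(c_J)|\lesssim\theta^d$. By (12),

$$\|c_J\|\lesssim\theta.$$

*Step 4.* On the segment from the solution to $c$, the Hessian of $\psi^*$ is therefore $\nabla^2Q+\mathcal O(\theta)$, where $Q$ is regarded as a function of all the variables. Return to the coordinates $z$, and put $H=\nabla^2\psi(c)+E$. The form $Q$ controls $h_I$, and (13) controls $h_J$, so

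$$h^THh\gtrsim\|h\|^2\qquad\text{for all }h.$$

Also $\|E(z^*-c)\|\lesssim\nu(z^*-c)\lesssim\theta$. Together with the estimate on the Hessian, this gives

$$e:=\nabla\psi(z^*)-\nabla\psi(c)-H(z^*-c)=\mathcal O(\theta).$$

Monotonicity of $A$ at $y$ and $z^*$ yields

$$(y-z^*)^TH(y-z^*)\le e^T(y-z^*).$$

Hence $\|y-z^*\|\lesssim\theta$ and $D(x+Uy)/\mu\lesssim\theta^2$. For large $\gamma$ we conclude that $\|y\|\le2\lambda$ and $D(x+Uy)\le\mu/\Lambda$. Proposition 4 completes the proof. ∎

From now on $\gamma$ is fixed, so $\Gamma=O(1)$.

**Proposition 8.** *Under (5), Algorithm P stops after $O(n^3+n\log N)$ iterations, with $\|x-x^*\|\le2^{-N}$.*

*Proof.* The accuracy follows from $2^{-N}\|x-x^*\|^2\le D(x)\le2^{-3N}$.

We claim that $\Delta(s)\le3\Gamma k$ throughout. Initially $\Delta=0$. A success increases $\Delta$ by at most $k$, and doubles $k$. A failure implies $\Delta<\Gamma k$ by Proposition 7; it increases $\Delta$ by at most 1, and at worst halves $k$. This proves the claim.

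A success thus advances $s$ by at least $\max(1,\Delta/(3\Gamma))$. On each side of each breakpoint, only $O(1)$ successes can start within a given dyadic range of $\Delta$. Since $\Delta=O(N)$, there are $O(n\log N)$ successes.

Failures with $k>n^2$ are no more numerous than successes. Failures with $k=n^2$ occur within distance $\Gamma n^2$ of a breakpoint, and advance $s$ by 1. There are $O(n^3)$ of them. ∎

We can now remove assumption (5).

**Theorem 3.** *On a polynomial problem of degree $d$, a point $x\in\Phi$ with $g(x)\le\varepsilon$ can be found with*

$$O\big(n^6+n^4\log\log(L/\varepsilon)\big)$$

*linear subproblems over $\Phi$ and $O\big(n^C(\log\log(L/\varepsilon))^2\big)$ further operations. The constants depend only on $d$.*

*Proof.* Replace $f$ by $\tilde f=f+\varepsilon\|x\|^2/(8L^2)$, which changes the gap by at most $\varepsilon/2$. Take $N=\lceil C(n^2+\log(L/\varepsilon))\rceil$, so that (5) holds. Let $x^*$ be the solution of the new problem, and $x$ the output of Algorithm P.

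Let $x'$ solve the linear subproblem with mapping $y\mapsto My+q+\nabla\tilde f(x)+(y-x)$. Monotonicity gives

$$\|x'-x^*\|\le\|x-x^*\|+\|\nabla\tilde f(x)-\nabla\tilde f(x^*)\|\le(nL)^C2^{-N}.$$

The gap of $x'$ for the new problem is at most

$$2L\,\|\nabla\tilde f(x')-\nabla\tilde f(x)-(x'-x)\|\le(nL)^C2^{-N}.$$

This is at most $\varepsilon/2$ when the constant defining $N$ is large enough. Propositions 4 and 8 give the counts. ∎

## 6. Arithmetic complexity and exact identification

We use two known results.

**(a)** (Cui, Li and Miao [5].) A separable convex quadratic program over $\{Ax=b,\ x\ge0\}$, with $A$ an integer matrix, can be solved exactly in a number of operations polynomial in the dimensions and encoding length of $A$. The count is independent of $b$ and of the objective.

**(b)** (Basu, Pollack and Roy [3, Chapter 13].) Consider an integer polynomial in $r$ variables, of degree at most $p\ge2$, whose coefficients have at most $\ell$ bits. If it has a real zero, then it has one of norm at most $2^{\ell p^{O(r)}}$.

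**Theorem 4.** *Let all input numbers be rational, with at most $\ell\ge2$ bits.*

1. *Consider a traffic network with fixed demands, whose nodes, links and origin–destination pairs number $n$ in total. Let each link cost be a nonconstant polynomial in the flow on that link, of degree at most $p$, with nonnegative coefficients. The equilibrium link flows $v_a^*$ can be computed within $\varepsilon$ in*
$$\operatorname{poly}\big(n,p,\log\ell,\log\log(4/\varepsilon)\big)$$
*operations. The sign of $v_a^*-r$ for a given rational $r$, and in particular the set of used links, can be determined exactly in $\operatorname{poly}(n,p,\log\ell)$ operations.*

2. *For fixed $d$, given a polynomial $f$ of degree at most $d$ that is known to be convex on $\mathbb R^n$, one can decide whether $f\ge0$ everywhere in $\operatorname{poly}(n,\log\ell)$ operations.*

*Proof.* 1. The equilibrium flow of each commodity is acyclic, so every link flow may be bounded by the total demand. After division by that demand, the problem is separable, with $M=0$, $Z_a=\{0,1\}$, $\beta=\max(2,p)$ and $\log L\le\ell\operatorname{poly}(n,p)$.

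The subproblems of Algorithm S, and the linear programs that evaluate $g$, are separable convex quadratic programs with matrix entries in $\{0,\pm1\}$. Theorem 1 bounds their number and size, and (a) solves them.

For $u,v\ge0$ and $j\ge1$ we have $(u-v)(u^j-v^j)\ge|u-v|^{j+1}$. Also

$$\sum_a(v_a-v_a^*)\big(t_a(v_a)-t_a(v_a^*)\big)\le g(x).$$

A gap of $\varepsilon^{p+1}2^{-\ell\operatorname{poly}(n,p)}$ therefore gives flows accurate within $\varepsilon$.

If $v_a^*\ne r$, the equilibrium conditions together with $y(v_a-r)=1$ have a real solution. Squared slack variables and a sum of squares turn this system into one polynomial equation. Since $v_a^*$ is unique, (b) gives

$$|v_a^*-r|\ge2^{-\ell\,2^{\operatorname{poly}(n,p)}}.$$

Computing $v_a^*$ within a third of this bound decides the sign.

2. Suppose that $f$ takes a negative value. Apply (b) to $y^2f(x)+1$, after clearing denominators. We obtain a point with $\|x\|\le2^{N_0}$ and $f(x)\le-2^{-2N_0}$, where $N_0=\ell\,2^{O(n)}$. The function $\tilde f=f+2^{-4N_0-1}\|x\|^2$ then has minimum at most $-2^{-2N_0-1}$.

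Whether or not $f$ takes a negative value, the minimizer of $\tilde f$ has norm $2^{O(N_0)}$. Run Algorithm P on $\tilde f$, with $\Phi=\mathbb R^n$, $M=0$, $q=0$, and $N$ a sufficiently large multiple of $N_0$. Its output $x$ satisfies $f(x)<0$ exactly when $f$ takes a negative value. All subproblems are linear systems, and $\log N=O(n+\log\ell)$. ∎

**Remarks.**

1. A polynomial unit-cost computation on rational inputs can be simulated in $\mathrm P^{\mathrm{PosSLP}}$, which lies in the counting hierarchy [2]. Both exact problems above therefore belong to that class, the second under the promise of convexity.

2. These bounds count operations and not bits. Writing down an answer of accuracy $\varepsilon$ still takes about $\log(1/\varepsilon)$ digits.

## 7. Conclusion

For the two classes of Section 1, the iteration count associated with quadratic convergence can be guaranteed from the start, at degenerate solutions as well as regular ones. For separable costs, the order $m\log\log(1/\varepsilon)$ is optimal in the model of Section 3. For the traffic problems of Theorem 4, finite identification of the unused links becomes a polynomial bound, without strict complementarity.

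The method of Dussault and Marcotte remains more general in two respects. It accepts asymmetry in the nonlinear part of the cost, and its subproblems are linear programs. Whether a doubly logarithmic bound with a polynomial factor holds for every polynomial mapping that is monotone on $\Phi$ is left open.
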